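# Perfect Generalisation in Binary Perceptrons from Two Moments

Claude

*Autonomous unpublished manuscript*

Fang and Venkatesh showed that the majority rule algorithm passes abruptly from failure to exact identification of a binary perceptron at $\pi n\log n$ uniformly drawn examples. A short proof of their theorem is given. It rests on the observation that a label squares to one, which forces errors in different weights to be negatively correlated. The only tools are Chebyshev's inequality and the size of the central binomial coefficient, and the resulting bounds hold for every dimension, target, and sample size. A separate short argument recovers the Poisson law inside the critical window.

## 1. INTRODUCTION

Our subject is the exact learning of a perceptron whose weights lie in $\mathbb B=\{-1,1\}$. An unknown *target* $\mathbf w^s\in\mathbb B^n$ gives each point $\mathbf u\in\mathbb B^n$ the label

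$$l(\mathbf u)=\operatorname{sgn}\Big(\sum_{i=1}^n w_i^su_i\Big),$$

where $\operatorname{sgn}0=+1$. The learner sees $m$ independent, uniformly distributed points $\mathbf u^1,\dots,\mathbf u^m$ with their labels, and must name the target. Majority rule (Venkatesh [11]), also called the clipped Hebb rule, settles each weight by a separate vote among the examples. It is said to *generalise perfectly* when all $n$ weights come out right.

How large must the sample be? The main theorem of Fang and Venkatesh [3, Theorem 1] places a sharp threshold at $m=\pi n\log n$. Sufficiency follows from a tail estimate and a union bound. The difficulty lies in necessity, since the $n$ weights are computed from the same labels and are dependent. The argument of [3] takes five lemmas. It expands the joint law of any fixed number of coordinates by two inductions, transfers the expansion to the learned weights by a third induction and a large deviation central limit theorem, and ends with an inclusion–exclusion sieve. We know of no simpler proof in the literature. Mazumdar and Sangwan [8] treat a related estimator for sparse vectors and Gaussian inputs, but their sample sizes are determined only up to constant factors.

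We show that the dependence need not be estimated at all, because it has a favourable sign. Errors in two weights are negatively correlated, so the variance of the number of errors is at most its mean, and Chebyshev's inequality applies. The correlation inequality is an instance of Lehmann's result [6] that negative quadrant dependence survives the addition of independent pairs; the case we need is proved here in a few lines. Negative dependence was used for a similar purpose in the Hopfield model by Loukianova [7] and Bovier [1]. Our contribution is to notice that it holds exactly for majority rule and replaces the multivariate analysis of [3].

Section 2 lists the standard facts used, and Section 3 describes the algorithm and computes two moments. Section 4 proves two lemmas, from which the threshold theorem follows in Section 5. Section 6, which is not needed for that theorem, recovers the finer location of the threshold obtained in the course of the proof in [3].

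## 2. PRELIMINARIES

Logarithms are natural, $n\geqslant2$, and $m\geqslant1$. A *fair sign* is a uniformly distributed element of $\mathbb B$. The threshold theorem uses only the next two facts.

**Fact 1** (Central binomial term). For $k\geqslant1$, the number $b_k=2^{-k}\binom{k}{\lfloor k/2\rfloor}$ is at most $\frac12$. As $k\to\infty$, Stirling's formula gives $b_k^2=\frac{2}{\pi k}\big(1+\mathcal O(1/k)\big)$.

**Fact 2** (Chebyshev's inequality). For $h>0$, we have $\mathbb P\{|X-\mathbb EX|\geqslant h\}\leqslant h^{-2}\operatorname{Var}X$.

Two further classical facts are used in Section 6 alone.

**Fact 3** (Chernoff's bound; cf. [2]). If $T$ is binomial with mean $\nu$ and $0<h\leqslant\nu$, then $\mathbb P\{|T-\nu|\geqslant h\}\leqslant2e^{-h^2/(3\nu)}$.

**Fact 4** (Tail of the fair walk [4, Section VII.6]). Let $R_k$ be a sum of $k$ independent fair signs. If $k\to\infty$ and $x\to\infty$ with $x=o(k^{1/6})$, then

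$$\mathbb P\{R_k<-x\sqrt k\}\sim\frac{e^{-x^2/2}}{x\sqrt{2\pi}}.$$

## 3. MAJORITY RULE

The algorithm returns the vector $\mathbf w$ with components

$$w_i=\operatorname{sgn}\Big(\sum_{\alpha=1}^m l(\mathbf u^\alpha)u_i^\alpha\Big).$$

Define the *vote* of example $\alpha$ on weight $i$, and the *tally* for that weight, by

$$v_i^\alpha=w_i^s\,l(\mathbf u^\alpha)\,u_i^\alpha,\qquad S_i=\sum_{\alpha=1}^m v_i^\alpha.$$

The weight $w_i$ is right if $S_i>0$ and wrong if $S_i<0$. Nothing below depends on how a zero tally is resolved. The vectors $(v_1^\alpha,\dots,v_n^\alpha)$, $1\leqslant\alpha\leqslant m$, are independent and identically distributed, and we omit $\alpha$ when discussing a single example.

Put $\mu=b_{n-1}$. By Fact 1,

$$0<\mu\leqslant\tfrac12,\qquad \mu^2=\frac{2}{\pi n}\big(1+\mathcal O(1/n)\big).\tag{1}$$

**PROPOSITION 1.** *For all $i\neq j$, we have $\mathbb Ev_i=\mu$ and $\mathbb Ev_iv_j=0$.*

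*Proof.* The variables $x_i=w_i^su_i$ are independent fair signs, and $v_i=l(\mathbf u)x_i$. Since the label squares to one, $v_iv_j=x_ix_j$, which has mean zero.

Call the example *pivotal for $i$* if $\sum_{j\neq i}x_j\in\{-1,0\}$. Just one of these two values has the parity of $n-1$, and the event has probability $b_{n-1}=\mu$. Now fix all $x_j$ with $j\neq i$. If the example is pivotal, its label equals $x_i$, and so $v_i=1$. Otherwise the label does not depend on $x_i$, and $v_i$ is a fair sign. Hence $\mathbb Ev_i=\mu$. ∎

The calculation of $\mathbb Ev_i$ is the familiar one for the influence of a variable on the majority function [9, Chapter 2].

## 4. TWO LEMMAS

By Proposition 1, each tally is a sum of $m$ independent signs of mean $\mu$. Write

$$p=\mathbb P\{S_i<0\},\qquad \beta=(1-\mu^2)^{m/2},\qquad r=\frac{1+\mu}{1-\mu}>1.$$

We first bound $p$ by comparison with fair signs. This is the usual change of measure of large deviation theory, in its most elementary form.

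**LEMMA 1.** *For every $i$,*

$$\tfrac18\,\beta\,r^{-\sqrt m}\leqslant p\leqslant\mathbb P\{S_i\leqslant0\}\leqslant\beta.$$

*Proof.* The votes $(v_i^1,\dots,v_i^m)$ equal a given sequence of signs with sum $s$ with probability

$$2^{-m}(1+\mu)^{(m+s)/2}(1-\mu)^{(m-s)/2}=2^{-m}\beta\,r^{s/2}.$$

For $s\leqslant0$ this is at most $2^{-m}\beta$, which gives the upper bound.

Of the $2^m$ sequences, at most half have $s=0$ (Fact 1), and at most a quarter have $|s|\geqslant2\sqrt m$ (Fact 2, applied to a sum of $m$ fair signs). By symmetry, at least an eighth have $-2\sqrt m<s<0$. Each of these has probability at least $2^{-m}\beta r^{-\sqrt m}$, which gives the lower bound. ∎

The second lemma says that bad luck for one weight is good luck for another.

**LEMMA 2.** *For all $i\neq j$, we have $\mathbb P\{S_i<0,\ S_j<0\}\leqslant p^2$.*

*Proof.* For $a\in\mathbb B$, the indicator of $\{v_i=a\}$ is $(1+av_i)/2$. Proposition 1 therefore gives

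$$\mathbb E(v_j\mid v_i=a)=\frac{\mathbb E[v_j(1+av_i)]}{\mathbb E[1+av_i]}=\frac{\mu}{1+a\mu}.$$

Condition on all $m$ votes on weight $i$, and suppose that $k$ of them equal $+1$. As the examples are independent, the votes on weight $j$ remain independent. Of these, $k$ have mean $\mu/(1+\mu)$ and the rest have the larger mean $\mu/(1-\mu)$. The conditional probability that $S_j<0$ is thus a function $g(k)$ of $k$ alone. It is nondecreasing, because raising $k$ by one makes one summand more likely to be $-1$ and leaves the laws of the others unchanged.

Since $S_i<0$ means $k<m/2$, it follows that

$$\mathbb P\{S_j<0\mid S_i<0\}\leqslant g(\lceil m/2\rceil)\leqslant\mathbb P\{S_j<0\mid S_i\geqslant0\}.$$

Now $p$ is a weighted average of the two outer terms, so the left-hand term is at most $p$. Multiplying by $\mathbb P\{S_i<0\}=p$ proves the claim. ∎

## 5. PERFECT GENERALISATION

We can now prove the theorem of Fang and Venkatesh, together with explicit bounds.

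**THEOREM 1.** *For every $n\geqslant2$, $m\geqslant1$, and target $\mathbf w^s\in\mathbb B^n$,*

$$1-n\beta\ \leqslant\ \mathbb P\{\mathbf w=\mathbf w^s\}\ \leqslant\ \frac{8\,r^{\sqrt m}}{n\beta}.\tag{2}$$

*Consequently, for each fixed $0<\zeta<1$ and any sequence $m=m_n$, the following hold as $n\to\infty$.*

1. (Necessity). *When $m\leqslant(1-\zeta)\pi n\log n$, we have $\mathbb P\{\mathbf w=\mathbf w^s\}\leqslant n^{-\zeta+o(1)}\to0$.*
2. (Sufficiency). *When $m\geqslant(1+\zeta)\pi n\log n$, we have $\mathbb P\{\mathbf w=\mathbf w^s\}\geqslant1-n^{-\zeta+o(1)}\to1$.*

*Proof.* If $\mathbf w\neq\mathbf w^s$, then some $S_i\leqslant0$. By Lemma 1 and the union bound, this has probability at most $n\beta$.

If $\mathbf w=\mathbf w^s$, then the number $N$ of negative tallies is zero. We have $\mathbb EN=np$, and Lemma 2 gives $\operatorname{Var}N\leqslant np+n(n-1)p^2-(np)^2\leqslant np$. By Chebyshev's inequality and Lemma 1,

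$$\mathbb P\{N=0\}\leqslant\frac{\operatorname{Var}N}{(\mathbb EN)^2}\leqslant\frac1{np}\leqslant\frac{8\,r^{\sqrt m}}{n\beta}.$$

This proves (2).

Both bounds in (2) are increasing functions of the real variable $m$, so it suffices to evaluate them at $m=(1\pm\zeta)\pi n\log n$. At these values, (1) gives

$$\log\beta\sim-\frac{m\mu^2}{2}\sim-(1\pm\zeta)\log n,\qquad \sqrt m\,\log r=\mathcal O(\mu\sqrt m)=\mathcal O\big(\sqrt{\log n}\big).$$

Thus $n\beta=n^{\mp\zeta+o(1)}$ and $r^{\sqrt m}=n^{o(1)}$, and both assertions follow. ∎

*Remarks.* The proof uses monotonicity in $m$ only for the explicit bounds. The success probability itself need not be monotone: for $n=3$ and $\mathbf w^s=(1,1,1)$, it is $13/16$ at $m=2$ and $17/32$ at $m=3$.

The perceptron enters the argument only through the two moments in Proposition 1. Suppose, for instance, that each label is reversed independently with a fixed probability $\eta<\frac12$. Then $\mathbb Ev_iv_j$ is still zero, while $\mathbb Ev_i=(1-2\eta)\mu$. The same proof gives a sharp threshold at $(1-2\eta)^{-2}\pi n\log n$.

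## 6. THE CRITICAL WINDOW

What happens between the two regimes of Theorem 1? Equation (7) of [3] locates the transition to within $o(n)$ examples. This refinement also has a short proof: we reveal the labels and every coordinate but one, and count pivotal examples. The final step, from nearly constant conditional probabilities to a Poisson law, follows an idea of Freedman [5] and Serfling [10].

**THEOREM 2.** *Let $c$ be a real constant and suppose that*

$$m=\pi n\big(\log n-\tfrac12\log\log n+c+o(1)\big).$$

*Then the number of wrong weights converges in distribution to a Poisson variable with mean $\lambda=e^{-c}/(2\sqrt\pi)$. In particular, $\mathbb P\{\mathbf w=\mathbf w^s\}\to e^{-\lambda}$.*

*Proof.* Let $\mathscr F_i$ be the $\sigma$-algebra generated by the $m$ labels and all $u_j^\alpha$ with $j\neq i$. It determines every $w_j$ with $j\neq i$. It also determines which examples are pivotal for $i$. Their number $T_i$ is binomial with parameters $m$ and $\mu$.

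As in the proof of Proposition 1, a pivotal example votes $+1$, while the label of any other example says nothing about its $i$th coordinate. Given $\mathscr F_i$, the remaining $m-T_i$ votes on weight $i$ are therefore independent fair signs. Hence, on the event $\{T_i=t\}$, the conditional error probability $Q_i=\mathbb P\{w_i\neq w_i^s\mid\mathscr F_i\}$ satisfies

$$\mathbb P\{R_{m-t}<-t\}\leqslant Q_i\leqslant\mathbb P\{R_{m-t}<-(t-1)\}.\tag{3}$$

Since $m\mu=\Theta(\sqrt n\log n)$, Fact 3 shows that $|T_i-m\mu|<n^{1/3}$ except with probability $o(1/n)$. For $t$ in this range, let $x$ be either $t/\sqrt{m-t}$ or $(t-1)/\sqrt{m-t}$. By (1),

$$\frac{x^2}{2}=\frac{m\mu^2}{2}\big(1+\mathcal O(n^{-1/6})\big)=\log n-\tfrac12\log\log n+c+o(1).$$

In particular $x\sim\sqrt{2\log n}$, while $m-t\sim m$. By Fact 4, both bounds in (3) are asymptotic to

$$\frac{e^{-c}\sqrt{\log n}}{n}\cdot\frac{1}{\sqrt{2\log n}\,\sqrt{2\pi}}=\frac\lambda n.$$

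This holds along every sequence $t=t_n$ in the range, and so it holds uniformly. As $0\leqslant Q_i\leqslant1$, we conclude that $\mathbb E|Q_i-\lambda/n|=o(1/n)$, uniformly in $i$.

Let $H_i$ count the wrong weights among the first $i$. Fix $z\in[0,1]$ and set $G_i=\mathbb Ez^{H_i}$, with $0^0=1$. Because $H_{i-1}$ is $\mathscr F_i$-measurable,

$$G_i=\mathbb E\big[z^{H_{i-1}}\big(1-(1-z)Q_i\big)\big]=\Big(1-\frac{(1-z)\lambda}{n}\Big)G_{i-1}+o(1/n).$$

The multiplier lies in $[0,1]$ for large $n$, so the $n$ error terms contribute $o(1)$ in total. Iterating from $G_0=1$ gives $G_n\to e^{-(1-z)\lambda}$, the generating function of the stated Poisson law. The case $z=0$ is the final assertion. ∎

For $0<\mathfrak d<1$, the choice $c=-\log\log(1/\mathfrak d)-\log(2\sqrt\pi)$ gives limiting success probability $\mathfrak d$. This is the estimate in [3, Eq. (7)].

## 7. SUMMARY

The threshold $\pi n\log n$ for perfect generalisation follows from two moments of a single example. The first, $\mathbb Ev_i\sim\sqrt{2/(\pi n)}$, fixes the error probability of one weight and hence the location of the threshold. The second, $\mathbb Ev_iv_j=0$, makes errors negatively correlated, so that some weight is very likely to be wrong as soon as many are expected to be. Inside the critical window, conditioning on the labels and the other coordinates reduces each tally to a shifted fair walk, and the Poisson law follows.
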